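# A Short Proof of the Rounding Theorem for Market Clearing in Power Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cook, Faber, Marathe, Srinivasan and Sussmann gave a bicriteria approximation algorithm for selecting customers in a network with capacities and a budget. Each selected customer must receive a $1-\epsilon$ fraction of its demand, and the guarantee is stated in terms of the optimum $y^*$ of a linear program. We obtain this guarantee by a one-pass rule that accepts a customer when its weight is at least twice its price. The analysis is a single potential calculation and uses no probability.

The original statement needs a hypothesis, since it can fail when $y^*<1$. We prove it whenever $y^*\ge 1$, or there is no budget, or every customer can be served on its own. The same argument gives their bound for packing integer programs of width between 1 and 2. When there is no budget, we also show that a greedy algorithm attains $\min\{1,\epsilon/(1-\epsilon)\}$ times the optimum of the unrelaxed problem.

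**Key words and phrases:** market clearing, splittable flow, packing integer programs, deterministic rounding, approximation algorithms.

## 1 Introduction

The operator of a power network often receives more requests than the lines can carry, and must decide which to honor. Cook, Faber, Marathe, Srinivasan and Sussmann [6] showed that this decision is hard to approximate if every accepted request must be met in full. Their main algorithmic result [6, Theorem 7.2] gives a guarantee when each accepted request may fall short by an $\epsilon$ fraction.

Their proof decomposes a fractional solution into paths and rounds it at random. The probability of success may be exponentially small, so they invoke a derandomization theorem for correlated events [13]. That theorem must be supplied with "well-behaved estimators" for the capacities, the budget and the objective. These come from the Chernoff–Hoeffding bounds and from a further tail inequality, proved in an appendix.

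**Rounding by prices.** We replace these steps by one rule. Each capacity is represented by a polynomial that must stay below 1, and a logarithmic barrier turns the polynomials into a price for each customer. A customer is accepted if its weight is at least twice its price. An acceptance raises the barrier by at most the weight gained. A rejection lowers it in proportion to the fractional weight given up. Since the barrier is never negative, the accepted weight must be large.

**Organization.** Section 2 defines the problem, summarizes the results and discusses earlier work. Section 3 gives two examples. Section 4 proves the rounding tools, and Section 5 deduces the main theorem. Section 6 contains two further results, and Section 7 concludes.

## 2 Problem Definitions and Results

An instance consists of a digraph $G=(V,E)$ with $m$ arcs, a set $S$ of suppliers, and a set $C=\{t_1,\dots,t_k\}$ of customers. The sets $S$ and $C$ are disjoint subsets of $V$. Arc $e$ has capacity $c_e>0$, and supplier $s$ charges $p(s)>0$ per unit. Customer $t_i$, which we also call $i$, has demand $d_i>0$ and weight $w_i\in(0,1]$. We are also given a budget $B\in(0,\infty]$ and a parameter $\epsilon\in(0,1]$. All finite data are rational.

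A *flow* is a non-negative vector $f$ indexed by $E$. Its net inflow at $v$ is $f_{in}(v)=-f_{out}(v)$, and its cost is $\mathrm{cost}(f)=\sum_{s\in S}p(s)f_{out}(s)$. We write $w(A)=\sum_{i\in A}w_i$, and likewise $d(A)$.

**Definition 1** *A flow $f$ serves a set $A$ of customers if:*

- **(A1)** $f_{out}(v)\le0$ *for* $v\notin S$, *and* $f_{in}(v)\le 0$ *for* $v\notin C$;
- **(A2)** $f_{in}(t_i)\ge(1-\epsilon)d_i$ *for* $i\in A$;
- **(A3)** $f_e\le c_e$ *for* $e\in E$;
- **(A4)** $\mathrm{cost}(f)\le B$.

The goal is to serve a set of large weight. The benchmark is the following linear program from [6].

**Definition 2** *Let $y^*$ be the maximum of $\sum_i w_ix_i$ over $x\in[0,1]^k$ and flows $f^{(1)},\dots,f^{(k)}$ such that:*

- **(C1)** $f^{(i)}$ *is conserved outside* $S\cup\{t_i\}$, *has positive net inflow at no vertex other than* $t_i$, *and has* $f^{(i)}_{in}(t_i)\ge d_ix_i$;
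- **(C2)** $\sum_i f^{(i)}_e\le c_e$ *for all* $e$;
- **(C3)** $\sum_i\mathrm{cost}(f^{(i)})\le B$;
- **(C4)** $f^{(i)}_e\le c_ex_i$ *for all* $e$ *and* $i$.

### 2.1 Summary of Results

Our main result, Theorem 5.1, assumes:

**(H)** $y^*\ge1$, or $B=\infty$, or every customer can be served on its own.

Under (H), we serve in deterministic polynomial time a set of weight

1. $y^*$, if $y^*\ge m$;
2. $\Omega(\epsilon\,(y^*)^2/m)$, if $y^*<m$ and $\epsilon\le1/2$;
3. $\Omega\big(y^*(y^*/m)^{(1-\epsilon)/\epsilon}\big)$, if $y^*<m$ and $\epsilon>1/2$.

These are the bounds of [6, Theorem 7.2], except that the first improves on $\Omega(\sqrt\epsilon\,y^*)$.

Hypothesis (H) is not stated in [6], but Example 1 shows that it cannot be dropped and that its threshold 1 cannot be lowered. The sufficient condition used there, inequality (11), can hold only when $y^*>8$. One can always arrange (H) by deleting the customers that cannot be served on their own before solving the linear program. This changes no servable set.

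The closest earlier work, besides [6], is Srinivasan's analysis of randomized rounding through the FKG inequality [11, 13]. It builds on Raghavan's pessimistic estimators [9] and was applied to routing in [3]. Our barrier is the negative logarithm of the product that appears in Srinivasan's estimator. Our polynomials, and Lemma 4.2, are due to Schmidt, Siegel and Srinivasan [10]. Admitting a request when its profit covers its price is an idea from online routing [1]. What we add is the direct accounting in Lemma 4.1, which needs neither a correlation argument nor an estimator for the objective.

Another route is to round at random and then delete items [12, 2]. Chekuri, Quanrud and Torres [5] do this by sorting each constraint and applying tail bounds. They obtain randomized guarantees in terms of the largest column sum. After heavy columns are discarded, their theorems give bounds of the third type above, and of the second type with $\epsilon^2$ in place of $\epsilon$. Our argument needs no sorting, deletion phase or tail bound. It is deterministic as it stands, and it keeps the linear dependence on $\epsilon$.

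Finally, we treat each customer's entire flow as one item, as is done for all-or-nothing multicommodity flow in [4].

## 3 Illustrative Examples

**Example 1.** Take one supplier joined to one customer by one arc. Let the capacity, unit charge, demand and weight all equal 1, and let $0<B<1$. Then $y^*=B$. If $\epsilon<1-B$, serving the customer costs at least $1-\epsilon>B$, so only the empty set can be served. Thus no positive guarantee in terms of $y^*$ holds for all instances with a given value $y^*<1$.

**Example 2.** Suppose customer $i$ uses an amount $a_i\in[0,1]$ of a resource whose capacity is $W>1$, and let $z_i\in\{0,1\}$ indicate acceptance. The total load $L=\sum_i a_iz_i$ satisfies
$$\sum_{i\ne j}a_ia_jz_iz_j\ \ge\ L^2-L .$$
So the capacity is respected if this sum stays below $W(W-1)$. On the other hand, at a fractional point of load $\theta$ the sum is at most $\theta^2$. Scaling a fractional solution by $\theta$ therefore reduces its weight linearly and this bound quadratically. For larger $W$ we use products of more factors.

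## 4 Useful rounding tools

Write $\chi_A$ for the indicator vector of $A$, and $\chi_i$ for the $i$th unit vector.

**The pricing rule.** Let $g_1,\dots,g_M$ be multilinear polynomials in $k$ variables with non-negative coefficients, and let $q,w\in[0,1]^k$. Start with $z=q$. For $i=1,\dots,k$ in turn:

1. Set $z_i=0$.
2. Compute the price $\pi_i=\sum_e u_e$, where $\displaystyle u_e=\frac{g_e(z+\chi_i)-g_e(z)}{1-g_e(z)}$.
3. If $\pi_i\le w_i/2$, accept $i$ and set $z_i=1$. Otherwise reject $i$.

**Lemma 4.1** *If $g_e(q)\le1/2$ for all $e$, then the accepted set $A$ satisfies $g_e(\chi_A)<1$ for all $e$, and*
$$3\,w(A)\ \ge\ w\cdot q-4\sum_e g_e(q).$$

**Proof.** We maintain $g_e(z)<1$ for all $e$ and follow the barrier
$$\Psi(z)=-\sum_e\ln\big(1-g_e(z)\big)\ \ge\ 0 .$$
Recall that $-\ln(1-s)$ is at least $s$ on $[0,1)$ and at most $2s$ on $[0,1/2]$.

Step 1 increases no $g_e$. Let $z$ be the point after this step. Then $u_e\ge0$, and multilinearity gives
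$$1-g_e(z+t\chi_i)=\big(1-g_e(z)\big)(1-tu_e).\tag{1}$$
Taking $t=q_i$, we see that step 1 lowered $\Psi$ by $-\sum_e\ln(1-q_iu_e)\ge q_i\pi_i$. If $i$ is rejected, this is at least $q_iw_i/2$.

If $i$ is accepted, every $u_e$ is at most $1/2$. By (1) with $t=1$, every $g_e$ stays below 1, and step 3 raises $\Psi$ by at most $2\pi_i\le w_i$.

Summing over $i$ gives
$$0\ \le\ \Psi(\chi_A)\ \le\ \Psi(q)+w(A)-\frac12\sum_{i\notin A}q_iw_i .$$
The claim follows, because $\Psi(q)\le2\sum_eg_e(q)$ and $\sum_{i\notin A}q_iw_i\ge w\cdot q-w(A)$. ∎

**Polynomials that certify a capacity.** For $v\in[0,1]^k$, let $D_r(v)$ be the sum of $v_{i_1}\cdots v_{i_r}$ over all ordered $r$-tuples of distinct indices, with $D_0=1$. Write $(L)_r=L(L-1)\cdots(L-r+1)$.

**Lemma 4.2 ([10])** *Let $L=\sum_iv_i$. Then $D_r(v)\le L^r$. If $L\ge r-1$, then also $D_r(v)\ge(L)_r$.*

**Proof.** Once $j$ indices are chosen, the remaining entries sum to between $L-j$ and $L$. Hence $(L-j)D_j\le D_{j+1}\le LD_j$. Apply this for $j=0,\dots,r-1$. ∎

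**Rounding a packing system.** We now combine the two lemmas.

**Theorem 4.3** *Let $a\in[0,1]^{M\times k}$ and $x,w\in[0,1]^k$ satisfy $ax\le\mathbf 1$ and $y:=w\cdot x>0$. Let $W>1$, and put $\tau=\min\{y,M\}/(8M)$. In deterministic polynomial time we can find a set $A$ with $a\chi_A\le W\mathbf 1$ and*
$$w(A)\ \ge\ \begin{cases}(W-1)\,\tau\, y/6 & \text{if } W\le2,\\[2pt] \tau^{1/(W-1)}\,y/24&\text{if } W>2.\end{cases}$$

**Proof.** If $W\ge k$, take all $k$ items. Otherwise, suppose that an integer $r$ and a scale $\theta\in(0,1]$ satisfy
$$2\le r<W+1\qquad\text{and}\qquad\theta^{r-1}\le(W)_r\,\tau.\tag{2}$$
Run the pricing rule from $q=\theta x$ with
$$g_e(z)=D_r(a_{e1}z_1,\dots,a_{ek}z_k)\big/(W)_r .$$
By Lemma 4.2, $g_e(q)\le\theta^r/(W)_r\le\theta\tau$, which is at most $1/8$ and at most $\theta y/(8M)$. Lemma 4.1 therefore gives
$$w(A)\ge\theta y/6 .$$
If some row had load $L\ge W$, Lemma 4.2 would give $g_e(\chi_A)\ge(L)_r/(W)_r\ge1$, contrary to Lemma 4.1.

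It remains to satisfy (2). If $W\le2$, take $r=2$ and $\theta=(W-1)\tau$.

If $W>2$, write $W=n+\phi$ with $n$ an integer and $0\le\phi<1$. We claim that every $\theta\le\theta_0:=(\tau/2)^{1/(W-1)}$ satisfies (2) with $r=n$ or $r=n+1$. Since $(W)_n\ge1$, the choice $r=n$ works when $\phi=0$. When $\phi>0$ we also have $(W)_{n+1}\ge\phi$, and
$$\min\{\theta^{n-1},\ \theta^n/\phi\}\ \le\ (\theta^{n-1})^{1-\phi}(\theta^n/\phi)^{\phi}\ =\ \phi^{-\phi}\,\theta^{W-1}\ \le\ 2\theta^{W-1}\ \le\ \tau .$$
This proves the claim. Trying $\theta=1/2,1/4,\dots$ thus finds a solution of (2) with $\theta\ge\theta_0/2\ge\tau^{1/(W-1)}/4$, within $O(\log(1/\tau))$ trials.

Finally, $r\le k$, and $D_r(v)$ is $r!$ times the coefficient of $T^r$ in $\prod_i(1+v_iT)$. So every price can be computed exactly in polynomial time. ∎

## 5 The approximation algorithm for market clearing

### 5.1 The LP solution and its rounding

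Solve the linear program of Definition 2, and let $I=\{i:x_i>0\}$. The customers in $I$ are distinct vertices, and each has an incoming arc. Hence $y^*\le|I|\le m$. If $y^*\ge m$, then $x_i=1$ for all $i\in I$, and $\sum_{i\in I}f^{(i)}$ serves $I$, which has weight $y^*$. The cases $y^*=0$ and $\epsilon=1$ are settled by the zero flow.

So assume $0<y^*<m$ and $\epsilon<1$, and put $W=1/(1-\epsilon)$. For $i\in I$ define
$$a_{ei}=\frac{f^{(i)}_e}{c_ex_i}\quad(e\in E),\qquad\qquad a_{0i}=\frac{\mathrm{cost}(f^{(i)})}{Bx_i},$$
with $a_{0i}=0$ if $B=\infty$. This matrix is non-negative and has $M=m+1$ rows. Constraints (C2) and (C3) give $ax\le\mathbf 1$, and (C4) gives $a_{ei}\le1$ for $e\in E$.

Whenever $A\subseteq I$ satisfies $a\chi_A\le W\mathbf 1$, the flow
$$(1-\epsilon)\sum_{i\in A}f^{(i)}/x_i\tag{3}$$
serves $A$. Indeed, (A1) and (A2) follow from (C1), while (A3) and (A4) are the row inequalities.

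Call $i\in I$ *cheap* if $a_{0i}\le1$, and *expensive* otherwise. Let $y$ be the contribution of the cheap customers to $y^*=\sum_iw_ix_i$. If $y\ge y^*/4$, the algorithm applies Theorem 4.3 to the cheap customers and outputs (3). Otherwise it serves the heaviest customer that can be served on its own, found by solving one linear program per customer.

### 5.2 Analysis of the Rounding

**The main case: $y\ge y^*/4$.** Since $y\le M\le2m$, we have $\tau\ge y^*/(64m)$. Also $W-1=\epsilon/(1-\epsilon)\ge\epsilon$, and $W\le2$ exactly when $\epsilon\le1/2$. Theorem 4.3 therefore gives weight at least
$$\frac{\epsilon\,(y^*)^2}{1536\,m}\quad\text{if }\epsilon\le\tfrac12,\qquad\qquad\frac{y^*}{6144}\Big(\frac{y^*}{m}\Big)^{(1-\epsilon)/\epsilon}\quad\text{if }\epsilon>\tfrac12 .$$

**The remaining case: $y<y^*/4$.** The budget row shows that $\sum x_i\le1$ over the expensive customers. So this case arises only when $B<\infty$ and $y^*<4/3$. It is the only place where (H) is used.

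Let $\hat w$ be the largest weight of a customer that can be served on its own, or 0 if there is none. Let $u$ be the contribution to $y^*$ of the customers that cannot. By (3), each such customer in $I$ has $a_{0i}>W$, so $u\le1/W=1-\epsilon$. The other expensive customers contribute at most $\hat w$ in total. Hence $y^*\le y+u+\hat w$.

If $u\le y^*/2$, then $\hat w\ge y^*/4$, which exceeds both bounds above.

If $u>y^*/2$, then (H) forces $y^*\ge1$. Thus $1-\epsilon\ge u>1/2$, so $\epsilon<1/2$. The customers of $I$ that can be served on their own contribute $y^*-u\ge\epsilon y^*$, and there are at most $m$ of them. Therefore $\hat w\ge\epsilon y^*/m\ge\epsilon(y^*)^2/(2m)$.

We have proved the following.

**Theorem 5.1** *Suppose that $y^*\ge1$, or $B=\infty$, or every customer can be served on its own. Let $K=2^{-13}$. In deterministic polynomial time we can find a flow serving a set of weight at least*

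- *(i) $y^*$, if $y^*\ge m$;*
- *(ii) $K\epsilon\,(y^*)^2/m$, if $y^*<m$ and $0<\epsilon\le1/2$;*
- *(iii) $Ky^*(y^*/m)^{(1-\epsilon)/\epsilon}$, if $y^*<m$ and $1/2<\epsilon\le1$.*

## 6 Extensions and Applications

Nothing in this section is needed for Theorem 5.1.

### 6.1 Packing integer programs

Consider maximizing $w\cdot x$ over $x\in\mathbb Z_+^k$ subject to $ax\le b$, where $a\in[0,1]^{m\times k}$ and $w\in[0,1]^k$. The *width* is $W=\min_eb_e$. Here $y^*$ denotes the optimum of the linear relaxation, assumed finite and positive. The next statement is Theorem 8.1 of [6].

**Corollary 6.1** *If $1<W<2$, a solution of value $\Omega\big((W-1)\,y^*\min\{y^*,m\}/m\big)$ can be found in deterministic polynomial time.*

**Proof.** Scale the rows down so that every $b_e$ equals $W$, and let $x^*$ be an optimal fractional solution. If $\lfloor x^*\rfloor$ has value at least $y^*/2$, output it. Otherwise apply Theorem 4.3 to $x=(x^*-\lfloor x^*\rfloor)/W$, which has $ax\le\mathbf 1$ and $w\cdot x\ge y^*/4$. ∎

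### 6.2 Market clearing without a budget

Let $OPT$ be the largest weight of a set of customers whose demands can all be met in full. The contract problem in [6] has $B=\infty$, and the summary there states its guarantee in terms of $OPT$. Against this weaker benchmark, the dependence on $m$ disappears. The argument is in the style of Edmonds' greedy algorithm for polymatroids [7]. Pan and Goemans [8] use the same ordering for a bicriteria result on demand matching.

**Theorem 6.2** *Let $B=\infty$ and $0<\epsilon<1$. Scan the customers in non-increasing order of $\rho_i=w_i/d_i$, adding $i$ to $A$ whenever $A\cup\{i\}$ can be served. Then $w(A)\ge\kappa\cdot OPT$, where $\kappa=\min\{1,\epsilon/(1-\epsilon)\}$.*

**Proof.** Number the customers in the order scanned, and let $O$ attain $OPT$. Fix a prefix $T=\{1,\dots,j\}$, and put $A'=A\cap T$ and $R=(O\cap T)\setminus A$.

Join a new source to all suppliers by arcs of infinite capacity. Join each $i\in A'$ to a new sink with capacity $(1-\epsilon)d_i$, and each $i\in R$ with capacity $d_i$. Discarding part of the flow for $O$ shows that the maximum flow value is at least $(1-\epsilon)d(O\cap A')+d(R)$.

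Start from a flow that saturates the sink arcs of $A'$, and augment it to a maximum flow. Augmenting paths never decrease the flow on a sink arc, so $A'$ remains served. Each $i\in R$ then receives less than $(1-\epsilon)d_i$, since otherwise it would have been accepted. Hence
$$(1-\epsilon)\,d(O\cap A')+d(R)\ \le\ (1-\epsilon)\big(d(A')+d(R)\big).$$
This says that $d(A'\setminus O)\ge\frac{\epsilon}{1-\epsilon}\,d(R)$, and so $d(A\cap T)\ge\kappa\, d(O\cap T)$. Multiply by $\rho_j-\rho_{j+1}\ge0$, where $\rho_{k+1}=0$, and sum over $j$. ∎

## 7 Discussion and Concluding Remarks

The proof of Theorem 5.1 uses only one outside result, the polynomial-time solvability of linear programs. Lemma 4.1 does the work of the derandomization theorem and of the lower-tail bound on the objective. Lemma 4.2 does the work of both upper-tail bounds. No path decomposition is needed, since each $f^{(i)}$ is scaled as a whole.

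Theorem 6.2 uses the fact that power from different suppliers is interchangeable, which the pricing rule ignores. We do not know whether a bound of $\Omega(\epsilon y^*)$ holds under (H).
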